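# Semi-passivity and diffusion driven oscillations in networks of neurons with voltage-gated gap junctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which resting neurons can be made to oscillate by diffusive coupling, when the conductance of each gap junction may be any smooth nonnegative function of the two membrane potentials it connects. The neurons are identical, evolve in a compact invariant region, and have convergent internal dynamics and an exponentially stable rest state. We attach to a single neuron a number $\kappa^*$, its shortage of semi-passivity for supplies $\psi(y)u$ with $\psi$ nondecreasing. We prove that some finite network has an exponentially stable limit cycle if and only if $\kappa^*>0$. If $\kappa^*<0$, every network returns to rest. We compute $\kappa^*$ for the FitzHugh-Nagumo model and, under conditions on the parameters, for the Morris-Lecar model. We show that it is positive for the Hodgkin-Huxley and Hindmarsh-Rose models at standard resting parameters. The oscillating networks are large and their junction laws are designed for the purpose. For constant conductances the condition $\kappa^*>0$ is necessary but not sufficient.

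## 1. Introduction

A tissue can produce a rhythm that none of its cells produces alone. The oscillations of the inferior olive, whose neurons are joined by gap junctions, have been explained in this way [3]. This is surprising, because current through a gap junction runs from the higher potential to the lower and only dissipates energy. Smale [2] constructed two "dead" cells that oscillate once they are coupled by diffusion, and asked which properties of a cell make this possible.

We study this question for identical neurons joined by *voltage-gated* gap junctions. Such a junction carries the current $\gamma(V_1,V_2)(V_1-V_2)$ with $\gamma\ge0$. The conductance of real junctions can depend on both potentials [4]. Linear coupling is the special case of constant $\gamma$.

Most answers to Smale's question look for a linear coupling that destabilizes the rest state. Tomberg and Yakubovich [5] treated two cells with a scalar nonlinearity. Pogromsky, Glad and Nijmeijer [6] obtained oscillations of non-minimum phase cells from a Hopf bifurcation. Ascoli et al. [8] used local activity, and Nijholt et al. [7] obtained chaos from degenerate local bifurcations. These local criteria do not decide whether oscillations can coexist with a rest state that remains stable. For particular excitable cells, such activity is familiar in the form of travelling pulses [9].

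Oscillations are usually excluded by an energy argument. Arcak and Sontag [10] showed that a Lyapunov function which is a sum of convex functions survives diffusive coupling. Steur, Tyukin and Nijmeijer [1] proved that the Hodgkin-Huxley, Morris-Lecar, FitzHugh-Nagumo and Hindmarsh-Rose models are semi-passive and have convergent internal dynamics, so that strong coupling synchronizes them. They also argued that these models, being minimum phase, cannot be made to oscillate by diffusion. A converse passivity theorem is known for a class of linear systems facing an arbitrary passive environment [11]. In a network, however, the environment of a cell consists only of copies of that cell and of resistors.

We show that, for voltage-gated junctions and cells with convergent internal dynamics, the energy argument is exact once the supply $yu$ is replaced by $\psi(y)u$ with $\psi$ nondecreasing. Either the resting cell has storage functions for such supplies with arbitrarily small shortage, or a finite autonomous network of its copies has an exponentially stable limit cycle. All four models of [1] have resting regimes in which the second alternative holds.

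The proof uses Willems' available storage [12], the duality between invariant measures and auxiliary functions (see [13]), and a cut condition of the kind introduced by Gale [14]. These are combined with a construction that turns a periodic voltage-clamp protocol for one cell into a self-sustained network.

Section 2 defines the shortage of semi-passivity and characterizes it by voltage-clamp protocols. Section 3 states and proves the main theorem. Section 4 treats the four models, and Section 5 discusses the scope of the results.

We write $\|\cdot\|$ for the Euclidean norm, and smooth means $\mathcal C^\infty$. A *stable limit cycle* is a nonconstant periodic solution whose nontrivial Floquet multipliers lie strictly inside the unit circle. Such a cycle persists, with a neighborhood of attraction, under $\mathcal C^1$-small perturbations of the vector field.

## 2. Semi-passivity

As in [1], a neuron is a system

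$$\dot y=a(y,z)+u,\qquad \dot z=q(z,y),\tag{1}$$

with membrane potential $y\in\mathbb R$, internal state $z\in\mathbb R^m$, input current $u$, and smooth $a,q$. We write $x=(y,z)$ and place the rest state at the origin, so $a(0,0)=0$ and $q(0,0)=0$. We assume the following throughout.

- **(A1)** There are an interval $J=[y_-,y_+]$ with $y_-<0<y_+$ and a compact set $\mathcal Z\ni0$ that is forward invariant under $\dot z=q(z,y(t))$ for every measurable $y(t)\in J$. Moreover $a(y_-,z)>0>a(y_+,z)$ for $z\in\mathcal Z$. We put $\mathcal X=J\times\mathcal Z$.
- **(A2)** The internal dynamics satisfy the Demidovich condition for convergence. That is, there are $P=P^\top>0$ and $\alpha>0$ with $\zeta^\top P\,\partial_zq(z,y)\,\zeta\le-\alpha\|\zeta\|^2$ for all $z,\zeta\in\mathbb R^m$ and $y\in J$.

**Remark 2.1.** In the four models of [1], each internal equation has the form $\dot z_i=p_i(y)-r_i(y)z_i$ with $r_i>0$. Hence (A2) holds with $P=I$, and $\mathcal Z$ can be the product of the ranges of $p_i/r_i$ on $J$. The sign condition holds for $J=[-R,R]$ with $R$ large, because the leak or the cubic term dominates.

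A *network* consists of finitely many copies $x_1,\dots,x_k$ of (1), coupled by

$$u_i=\sum_{j\ne i}\gamma_{ij}(y_i,y_j)(y_j-y_i),\qquad \gamma_{ij}(s,s')=\gamma_{ji}(s',s)\ge0,\tag{2}$$

with smooth $\gamma_{ij}$. We write this as $u=-\Gamma(y)y$, and $\lambda_2(\Gamma)$ is the second smallest eigenvalue of $\Gamma$. A cell with the highest potential has $u_i\le0$, and one with the lowest has $u_i\ge0$. Hence $\mathcal X^k$ is forward invariant. For every nondecreasing $\psi$,

$$\sum_i\psi(y_i)u_i=-\sum_{i<j}\gamma_{ij}\,\big(\psi(y_i)-\psi(y_j)\big)(y_i-y_j)\le0.\tag{3}$$

Let $\Psi$ be the cone of smooth nondecreasing functions on $J$ with $\psi(0)=0$.

**Definition 2.1 (Shortage of semi-passivity).** A number $\kappa\in\mathbb R$ is *admissible* if for every $\rho>0$ there are $\psi\in\Psi$ and a smooth $W$ such that $V(x)=\int_0^y\psi(s)\,ds+W(z)$ satisfies

$$\dot V\le\psi(y)(u+\kappa y)-\big(\|x\|^2-\rho^2\big)\qquad\text{for all }x\in\mathcal X,\ u\in\mathbb R.\tag{4}$$

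The *shortage* $\kappa^*$ is the infimum of the admissible numbers.

For $\kappa=0$ and linear $\psi$, (4) is the strict semi-passivity inequality of [1, 15] with a ball of radius $\rho$. Since $y\psi(y)\ge0$, every $\kappa>\kappa^*$ is admissible. Multiples of $y^2+z^\top Pz$ show that $\kappa^*<\infty$.

We next describe $\kappa^*$ in terms of voltage-clamp protocols. By (A2) there are $C,\alpha_0>0$ such that the responses $z,\tilde z$ to potentials $y,\tilde y$ in $J$ satisfy

$$\|z(t)-\tilde z(t)\|\le Ce^{-\alpha_0t}\|z(0)-\tilde z(0)\|+C\int_0^te^{-\alpha_0(t-s)}|y(s)-\tilde y(s)|\,ds,\tag{5}$$

provided $\tilde z(0)\in\mathcal Z$ or $y=\tilde y$. Every measurable periodic potential in $J$ therefore has a unique periodic response, and this response lies in $\mathcal Z$. We call the pair $(y,z)$ a *loop*. Its *occupation measure* is the distribution of $x(t)$ for $t$ uniform over a period.

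Let $\mathcal M$ be the weak closure of the set of occupation measures. It is compact. It is also convex, because by (5) many periods of one potential followed by many periods of another approximate any convex combination.

**Proposition 2.1.** *A number $\kappa$ is not admissible if and only if there is $\mu\in\mathcal M$ with $\mu(y\ne0)>0$ and*

$$\int_{\{y>c\}}(a-\kappa y)\,d\mu\ge0,\qquad\int_{\{y<-c\}}(a-\kappa y)\,d\mu\le0\qquad\text{for all }c\ge0.\tag{6}$$

Condition (6) says that, even with an extra leak $\kappa$, the ionic current beyond each level drives the potential away from rest on average.

**Proof.** For $\psi\in\Psi$ we have

$$\psi(y)=\int_0^{y_+}\psi'(c)\mathbf 1_{y>c}\,dc-\int_{y_-}^0\psi'(c)\mathbf 1_{y<c}\,dc .$$

Also, for $c\ge0$ the functions $\mathbf 1_{y>c}$ and $-\mathbf 1_{y<-c}$ are bounded pointwise limits of elements of $\Psi$. So (6) is equivalent to $\int\psi(y)(a-\kappa y)\,d\mu\ge0$ for all $\psi\in\Psi$. Inequality (4) reads

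$$\psi(y)(a-\kappa y)+\nabla W\cdot q+\|x\|^2\le\rho^2 .\tag{7}$$

The term $\nabla W\cdot q$ has mean zero on every loop, and hence for every $\mu\in\mathcal M$. If $\kappa$ is admissible and $\mu$ satisfies (6), then $\int\|x\|^2d\mu\le\rho^2$ for all $\rho$, so $\mu=\delta_0$.

Conversely, suppose that every $\mu\in\mathcal M$ satisfying (6) has $y=0$ almost everywhere. By (5), $\int\|z\|\,d\mu\le(C/\alpha_0)\int|y|\,d\mu$ on $\mathcal M$, so such a measure is $\delta_0$. Since $\Psi$ is a cone,

$$\max_{\mu\in\mathcal M}\ \inf_{\psi\in\Psi}\int\big(\|x\|^2+\psi(y)(a-\kappa y)\big)\,d\mu=0 .$$

The integral is affine and continuous in each argument, both sets are convex, and $\mathcal M$ is compact. Sion's theorem [16] therefore allows us to exchange the maximum and the infimum. Given $\rho>0$, we obtain $\psi\in\Psi$ such that

$$\ell(y,z)=\|x\|^2+\psi(y)(a-\kappa y)-\rho^2/2$$

has nonpositive integral over every loop.

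For $z_0\in\mathbb R^m$, let $W_0(z_0)$ be the supremum of $\int_0^T\ell(y,z)\,dt$ over all $T\ge0$ and all measurable $y(t)\in J$, with $z(0)=z_0$. Compare $z$ with the periodic response to the $T$-periodic extension of $y$. By (5), the two integrals differ by an amount bounded independently of $T$ and $y$. Hence $W_0$ is finite. The same estimate shows that it is locally Lipschitz.

By its definition, $W_0(z(0))\ge\int_0^t\ell\,ds+W_0(z(t))$. Taking $y$ constant gives $\ell+\nabla W_0\cdot q\le0$ for all $y\in J$, at each point where $W_0$ is differentiable. A sufficiently fine mollification $W$ of $W_0$ then satisfies $\ell+\nabla W\cdot q\le\rho^2/2$ on $\mathcal X$, which is (7). ∎

**Proposition 2.2.** *If $\kappa^*<0$, then in every network all solutions starting in $\mathcal X^k$ converge to the origin.*

**Proof.** Fix an admissible $\kappa<0$. Sum (4) over the cells and use (3). The upper time average of $\sum_i\|x_i\|^2$ is then at most $k\rho^2$ for every $\rho$. So each solution comes arbitrarily close to the origin, and it remains to prove local asymptotic stability.

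Let $a_y,a_z$, $A=\partial_zq$ and $B=\partial_yq$ be the derivatives at the origin. The matrix $A$ is Hurwitz. Put $G(s)=a_y+a_z(sI-A)^{-1}B$. On the loop with $y=\varepsilon\sin\omega t$,

$$a-\kappa y=\varepsilon\big[(\operatorname{Re}G(i\omega)-\kappa)\sin\omega t+\operatorname{Im}G(i\omega)\cos\omega t\big]+O(\varepsilon^2).$$

On a nonempty set $\{y>c\}$ with $c\ge0$, the cosine has mean zero and the sine has mean at least $2/\pi$. The sets $\{y<-c\}$ are symmetric. If $\operatorname{Re}G(i\omega)>\kappa$, this loop satisfies (6) for small $\varepsilon$, contradicting Proposition 2.1. Thus $\operatorname{Re}G(i\omega)\le\kappa<0$ for all $\omega\in[0,\infty]$.

By the strict Kalman-Yakubovich-Popov lemma [17], this frequency inequality gives a symmetric $Q$ for which the form

$$y(a_yy+a_zz)+2z^\top Q(Az+By)$$

is negative definite. Setting $y=0$ shows that $Q>0$, since $A$ is Hurwitz. By (3), $\sum_i(y_i^2/2+z_i^\top Qz_i)$ is a strict local Lyapunov function for every network. ∎

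## 3. Diffusion driven oscillations

**Theorem 1.** *Assume (A1) and (A2), and let the origin be an exponentially stable equilibrium of the isolated neuron. The following are equivalent:*

1. *$\kappa^*>0$;*
2. *for some $\kappa>0$ there is a loop, with $y$ not almost everywhere zero, whose occupation measure satisfies (6);*
3. *some finite network (1), (2) has a stable limit cycle on which all cells stay in $\mathcal X$.*

*Moreover, for every $\lambda\in(0,\kappa^*)$ the network can be chosen so that $\lambda_2(\Gamma(y))\ge\lambda$ for all $y$ and the limit cycle is not synchronous.*

The implication 2 ⇒ 1 is part of Proposition 2.1.

**Proof of 3 ⇒ 1.** Add a small leak current $-\kappa y_i$, with $\kappa>0$, to each cell. The stable limit cycle persists and attracts the points of the old cycle. It lies in $\mathcal X^k$, since this set is still invariant. Suppose $\kappa$ were admissible. Apply (4) with the inputs $u_i-\kappa y_i$, sum, use (3), and integrate over a period. The mean of $\sum_i\|x_i\|^2$ on the new cycle is then at most $k\rho^2$ for every $\rho$, which is impossible. So $\kappa^*\ge\kappa>0$. ∎

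For the rest of this section fix $\lambda\in(0,\kappa^*)$ and put $a_\lambda=a-\lambda y$. We first find a smooth loop with strict margins. Next we let time-shifted copies of it supply each other's currents. Finally we control these currents by junctions of the form (2).

### 3.1. A smooth loop

We may reverse the signs of $y$ and $u$, since this preserves the assumptions and the class of networks. Sets of times below are measurable subsets of one period.

**Lemma 1.** *Let $S>0$. After a possible sign reversal, there are a smooth loop $(Y,Z)$ of minimal period $T$ with $Y$ in the interior of $J$, levels $R_-\le0<R_+<\max Y$, and $s_0>0$, such that the current $U=\dot Y-a_\lambda(Y,Z)$ has the following properties.*

*(a) $U<0$ wherever $Y\ge R_+$. Also $\int_EU\,dt\le-s_0$ whenever $0\le c<R_+$ and $\{Y>c\}\subset E\subset\{Y\ge c\}$.*

*(b) Either $R_-=0<\min Y$, or $\min Y<R_-<0$. In the second case $U>0$ wherever $Y\le R_-$, and $\int_EU\,dt\ge s_0$ whenever $R_-<c\le0$ and $\{Y<c\}\subset E\subset\{Y\le c\}$.*

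*(c) A period splits into finitely many intervals on which $Y$ is monotone, and the mean of $\dot Y^2$ exceeds $S^2$.*

On each set $E$ of the form above we have $\int_E\dot Y\,dt=0$, for any level $c$. So this loop satisfies (6) with $\kappa=\lambda$, and the lemma proves 1 ⇒ 2.

**Proof.** *Step 1: a uniform margin.* Choose $\kappa\in(\lambda,\kappa^*)$ and take $\mu$ from Proposition 2.1. We may assume $\mu(y>0)>0$. By (6), the mean of $a_\lambda$ over a set $\{y>c\}$ of positive measure, with $c\ge0$, is at least $\kappa-\lambda$ times the mean of $y$ over that set. The latter mean is nondecreasing in $c$. The negative side is symmetric. Hence there is $s>0$ with

$$\int_{\{y>c\}}a_\lambda\,d\mu\ge s\,\mu(y>c),\qquad\int_{\{y<-c\}}a_\lambda\,d\mu\le-s\,\mu(y<-c)\qquad(c\ge0).$$

Fix $\theta$ with $0<8\theta<s\,\mu(y>0)$.

Let $[l_-,l_+]$ be the smallest closed interval that carries the $y$-marginal of $\mu$. Choose a small $h>0$ with $\mu(y>h)>\mu(y>0)/2$, such that no nonzero multiple of $h$ is an atom of this marginal or equals $l_\pm$.

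Take loops whose occupation measures tend to $\mu$, and truncate their potentials to $[l_-,l_+]$. The change in $y$ tends to zero in mean, and by (5) so does the change in $z$. The measures therefore still tend to $\mu$. We obtain a loop $x(t)$ with $y(t)\in[l_-,l_+]$ whose occupation measure $\nu$ satisfies, for integers $j\ge1$,

$$\begin{aligned}
&\int_{\{y>jh\}}(a_\lambda-\theta)\,d\nu>0\quad\text{if }jh<l_+,\\
&\int_{\{y<-jh\}}(a_\lambda+\theta)\,d\nu<0\quad\text{if }-jh>l_-,\\
&\int_{\{y>h\}}(a_\lambda-\theta)\,d\nu>2\theta .
\end{aligned}\tag{8}$$

*Step 2: rounding.* Write $b(t)=a_\lambda(x(t))$. Define a potential $Y_1$ with finitely many values, all in the interior of $J$, as follows.

- In each slab $(jh,(j+1)h]$ with $0<jh<l_+$, choose two levels. When $y(t)$ is in the slab, use the upper level if $b(t)>\theta$ and the lower level otherwise.
- Treat the slabs $[-(j+1)h,-jh)$ with $l_-<-jh<0$ symmetrically, using the lower level if $b(t)<-\theta$.
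- When $|y(t)|\le h$, use $-h/2$ if $b(t)<-\theta$ and $h/2$ otherwise.

Let $c\ge0$ and $\{Y_1>c\}\subset E\subset\{Y_1\ge c\}$. We claim that $\int_E(b-\theta)\,dt\ge0$.

If $c>h$, then $E$ lies between $\{y>(j+1)h\}$ and $\{y>jh\}$ for some $j\ge1$. Either $E$ is obtained from the first set by adding times with $b>\theta$, or it is obtained from the second by removing times with $b\le\theta$. In both cases (8) gives the claim. If $c\le h$, then $E$ is $\{y>h\}$ together with times at which $b-\theta\ge-2\theta$, and the last inequality in (8) applies.

In the same way, $\int_E(b+\theta)\,dt\le0$ when $\{Y_1<-c\}\subset E\subset\{Y_1\le-c\}$. Here the times at level $-h/2$ contribute negatively.

By (8), the highest level $c_+$ is taken on a set of positive measure, and $b>\theta$ there. If negative levels are taken on a set of positive measure, then $b<-\theta$ on the lowest of them.

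We have $|Y_1-y|\le2h$. Let $Z_1$ be the periodic response to $Y_1$. Since $\theta$ does not depend on $h$, (5) gives $|a_\lambda(Y_1,Z_1)-b|<\theta/2$ for small $h$. Thus $a_\lambda(Y_1,Z_1)>\theta/2$ on the highest level, and for $0\le c<c_+$,

$$\int_Ea_\lambda(Y_1,Z_1)\,dt\ge\frac\theta2\,\big|\{Y_1=c_+\}\big|>0\qquad\text{if }\{Y_1>c\}\subset E\subset\{Y_1\ge c\}.\tag{9}$$

The symmetric statements hold on the negative side, if it is used.

*Step 3: smoothing.* Choose compact subsets of the level sets of $Y_1$ that miss only a small positive measure. Cover them by finite unions of intervals, with disjoint closures that do not fill the period. By continuity of $Z_1$, we can arrange that $a_\lambda(c_+,Z_1(t))>\theta/4$ on the cover of the highest level. We arrange the symmetric inequality for the lowest level, if it is negative.

Give each cover its level, and give the rest of the period the value $c_+/2$. Replace each jump by a smooth strictly monotone transition on a very short interval around it. Call the result $Y$. Short transitions give (c).

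The period is now fixed, and $Y$ differs from $Y_1$ on a set of arbitrarily small measure. By (5), its response $Z$ is uniformly close to $Z_1$. Where $Y=c_+$ we thus have $\dot Y=0$ and $a_\lambda(Y,Z)>0$, so $U<0$. By compactness, $U<0$ on $\{Y\ge R_+\}$ for some $R_+\in(0,c_+)$.

Each set $E$ in (a) differs from a set in (9) only where $Y\ne Y_1$. Since $\int_E\dot Y\,dt=0$, (a) follows. If no negative level is used, then $\min Y>0$ and we put $R_-=0$. Otherwise (b) follows by symmetry. Passing to the minimal period only changes $s_0$. ∎

### 3.2. A rotating wave

Let $L$ be a Lipschitz constant of $a_\lambda$ near $\mathcal X$, and put $Q_0=\max_{\mathcal X}\|Pq\|$. Apply Lemma 1 with some $S>4LQ_0/\alpha$.

In this subsection $y$ and $z$ collect the states of $k$ cells, and $a_\lambda,q$ act cell by cell. We add a node $0$, the *ground*, with potential $y_0=0$. Let $e_1,\dots,e_k$ be the unit vectors of $\mathbb R^k$, and put $e_0=0$.

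A *channel* is a triple $(i,j,c)$ with $i,j\in\{0,\dots,k\}$ and level $c\in(R_-,R_+)\setminus\{0\}$. It is *open* at $y$ if $y_i>c>y_j$. A unit current through it gives the input $e_j-e_i$.

**Lemma 2.** *There are $k$, $\delta>0$, and finitely many channels $(i_p,j_p,c_p)$ with distinct levels, points $\xi_p\in\mathbb R^k$, and smooth functions $\beta_p\ge0$ vanishing on $[\delta^2,\infty)$, with the following properties. Channel $p$ is open on the closed ball of radius $2\delta$ about $\xi_p$. The system*

$$\dot y=a_\lambda(y,z)+\sum_p\beta_p\big(\|y-\xi_p\|^2\big)(e_{j_p}-e_{i_p}),\qquad\dot z=q(z,y)\tag{10}$$

*has a stable limit cycle. At all times on this cycle the potentials are in the interior of $J$, $\max_jy_j>R_+$, and, if $R_-<0$, $\min_jy_j<R_-$.*

**Proof.** *Step 1: the wave.* Let $y_j^*(t),z_j^*(t),u_j^*(t)$ be the values of $Y,Z,U$ at $t+jT/k$, and put $v=\dot y^*$. For large $k$, the stated bounds on the potentials hold for $y^*$, and Riemann sums give $\|v(t)\|\ge S\sqrt k$ for all $t$.

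The closed curve $y^*$ is embedded for large $k$. Indeed, a small nonzero time shift changes a coordinate that lies in a fixed interval where $\dot Y>0$. For the other shifts $\tau$, the quantity $\max_t|Y(t+\tau)-Y(t)|$ is bounded below by a positive constant, because $T$ is minimal.

*Step 2: the required currents are available.* We claim that, for large $k$ and all $t$, the vector $u^*(t)$ lies in the interior of the cone generated by the channels open at $y^*(t)$.

Let $\hat y_j$ be $y_j^*(t)$ truncated to $[R_-,R_+]$, with $\hat y_0=0$. There is an open channel from $i$ to $j$ whenever $\hat y_i>\hat y_j$. If the claim fails, separation gives $\pi\in\mathbb R^k\setminus\{0\}$ such that, with $\pi_0=0$,

$$\pi^\top u^*\ge0,\qquad\pi_i\ge\pi_j\ \text{ whenever }\hat y_i>\hat y_j .$$

Consider a nonempty set $I=\{j:\pi_j>s\}$ with $s\ge0$, and put $c=\min_{j\in I}y_j^*$. Comparison with the ground shows $c\ge0$. If $c\ge R_+$, then every $u_j^*$ with $j\in I$ is negative, by (a). Otherwise $\{j:y_j^*>c\}\subset I\subset\{j:y_j^*\ge c\}$, and

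$$\frac Tk\sum_{j\in I}u_j^*\le\int_{\{Y>c\}}U\,dt+\int_{\{Y=c\}}\max(U,0)\,dt+O(1/k)\le-s_0+O(1/k).$$

The error is uniform in $t$ and $c$, because by (c) both sets consist of a bounded number of intervals. So $\sum_{j\in I}u_j^*<0$ for large $k$.

By (b), the sum over a nonempty set $\{j:\pi_j<-s\}$ is likewise positive. There are no such sets if $\min Y>0$. Hence

$$\pi^\top u^*=\int_0^\infty\Big(\sum_{\pi_j>s}u_j^*-\sum_{\pi_j<-s}u_j^*\Big)ds<0,$$

a contradiction. We now fix $k$.

*Step 3: stabilization using potentials only.* For $y$ near the curve, let $y^*(\tau)$ be the nearest point on it, with $\tau=\tau(y)$. Put $n=y-y^*(\tau)$ and $\zeta=z-z^*(\tau)$, and use the input

$$F(y)=u^*(\tau)-Kn .$$

Then $\dot y=v(\tau)-Kn+\Delta$ with $\|\Delta\|\le L(\|n\|+\|\zeta\|)$. Differentiating $n^\top v(\tau)=0$ gives, for small $n$,

$$|\dot\tau-1|=\left|\frac{v^\top\Delta+n^\top v'}{\|v\|^2-n^\top v'}\right|\le\frac{2L\|\zeta\|}{S\sqrt k}+C'\|n\|.$$

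Here and below, $C'$ denotes constants independent of $K$. Furthermore,

$$n^\top\dot n=-K\|n\|^2+n^\top\Delta,\qquad\dot\zeta=q(z,y)-q^*-(\dot\tau-1)q^*,$$

where $q^*=q(z^*(\tau),y^*(\tau))$ satisfies $\|(I_k\otimes P)q^*\|\le Q_0\sqrt k$. By (A2) and the choice of $S$,

$$\frac12\frac d{dt}\Big(\|n\|^2+\zeta^\top(I_k\otimes P)\zeta\Big)\le-(K-L)\|n\|^2-\frac\alpha2\|\zeta\|^2+C'\|n\|\,\|\zeta\|.$$

This is negative definite for large $K$. So $(y^*,z^*)$ is a stable limit cycle of the system with input $F(y)$.

*Step 4: decomposition into channels.* Fix $t$, and choose one open channel for each pair of nodes that has one at $y^*(t)$. By Step 2, their vectors span $\mathbb R^k$ and represent $u^*(t)$ with strictly positive coefficients. Applying a linear right inverse to $F(y)-u^*(t)$ represents $F(y)$ with smooth positive coefficients near $y^*(t)$.

A partition of unity now writes $F$, near the whole curve, as a finite sum of terms $f(y)(e_j-e_i)$. Each $f$ is smooth and nonnegative, with compact support in the set where its channel is open.

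Convolve each $f$ with a nonnegative radial mollifier of small radius $\delta$, and replace the convolution by a Riemann sum. This approximates $f$ in $\mathcal C^1$ by a finite sum of terms $\beta_p(\|y-\xi_p\|^2)$, with $\xi_p$ in the support of $f$. The limit cycle persists. For small $\delta$ the channels are open on the required balls, and a small change makes their levels distinct. ∎

### 3.3. Realization by voltage-gated junctions

The currents in (10) depend on all potentials, whereas a junction sees only two. We therefore pass each current through an auxiliary neuron, a *gate*. Its inflow and outflow are the same function of its own potential, so they cancel exactly. Much smaller currents can then set that potential.

We use the following consequence of Fenichel's theorem [18]. Let

$$\dot\xi=f(\xi,w,\varepsilon),\qquad\varepsilon^2\dot w=g(\xi,w,\varepsilon)$$

be smooth. Suppose $g(\xi,w,0)=0$ has a smooth solution $w=H(\xi)$ on which $\partial_wg$ is Hurwitz, and $\dot\xi=f(\xi,H(\xi),0)$ has a stable limit cycle. Then for small $\varepsilon>0$ the full system has a stable limit cycle, which tends to the lift of the reduced cycle as $\varepsilon\to0$.

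**Proof of 1 ⇒ 3 and of the last assertion of Theorem 1.** In Steps 1 to 3 we keep the ground, and every neuron has the ionic current $a_\lambda$. Step 4 removes both devices.

*Step 1: the circuit.* Let $M$ be a large integer and $\varepsilon=1/M$. Replace each cell $l=1,\dots,k$ of Lemma 2 by $M^2$ *copies*. Add the following auxiliary neurons, each with a nominal level:

- a gate at level $c_p$ for each channel $p$;
- a *sensor* at a level $c_l\in(R_-,R_+)\setminus\{0\}$ for each cell $l$, with all sensor and gate levels distinct;
- an *upper rail* at level $R_+$ and, if $R_-<0$, a *lower rail* at level $R_-$.

Write the potential of an auxiliary neuron $r$ as its level plus $\varepsilon w_r$. Choose a smooth $\chi_+\ge0$, with support in $(R_+,\infty)$, such that $\sum_l\chi_+(y_l)\ge1$ on the cycle of Lemma 2. If $R_-<0$, choose $\chi_-$ likewise with support in $(-\infty,R_-)$. For sensors $l$ and gates $p$, define

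$$\begin{aligned}
g_{lp}(w)&=(w-\xi_{p,l})^2+C_1\operatorname{sign}(c_l-c_p),\\
f_l(w)&=c_l-w+\sum_pg_{lp}(w),\\
f_p(w)&=-w-C_1\sum_l\operatorname{sign}(c_l-c_p).
\end{aligned}$$

We prescribe the following currents, where $y$ is the potential of the copy involved. The constants $C_1,C_2,C_3>0$ are chosen in Step 2.

| From | To | Current |
|---|---|---|
| each copy of cell $l$ | sensor $l$ | $\varepsilon(y-c_l-\varepsilon w_l)$ |
| sensor $l$ | gate $p$ | $Mg_{lp}(w_l)$ |
| each copy of cell $i_p$ | gate $p$ | $\beta_p(w_p)$ |
| gate $p$ | each copy of cell $j_p$ | $\beta_p(w_p)$ |
| upper rail | each sensor or gate $r$ | $M(C_2+f_r(w_r))$ |
| each sensor or gate | lower rail | $MC_2$ |
| each copy | upper rail | $\varepsilon C_3\chi_+(y)$ |
| lower rail | each copy | $\varepsilon C_3\chi_-(y)$ |
| upper or lower rail | ground | $Mw_\pm$ |

If $i_p$ or $j_p$ is the ground, the corresponding current is $M^2\beta_p(w_p)$. If $R_-=0$, the ground replaces the lower rail in the sixth row, and the other entries for the lower rail are omitted.

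*Step 2: the limit cycle.* Restrict to the invariant subspace on which all copies of each cell agree. The equations become

$$\begin{aligned}
\dot y&=a_\lambda(y,z)+\sum_p\beta_p(w_p)(e_{j_p}-e_{i_p})+O(\varepsilon),\qquad\dot z=q(z,y),\\
\varepsilon^2\dot w_l&=y_l-w_l+O(\varepsilon),\\
\varepsilon^2\dot w_p&=\sum_l(w_l-\xi_{p,l})^2-w_p+O(\varepsilon),\\
\varepsilon^2\dot w_+&=C_3\sum_l\chi_+(y_l)-\sum_r\big(C_2+f_r(w_r)\big)-w_++O(\varepsilon),\\
\varepsilon^2\dot w_-&=-C_3\sum_l\chi_-(y_l)+\sum_rC_2-w_-+O(\varepsilon).
\end{aligned}$$

The sums over $r$ run over sensors and gates. Each $O(\varepsilon)$ is a smooth function that vanishes at $\varepsilon=0$. The internal state of an auxiliary neuron with level $c$ obeys $\dot z_r=q(z_r,c)+O(\varepsilon)$.

At $\varepsilon=0$ the fast Jacobian is triangular with diagonal entries $-1$. The fast equilibrium has $w_l=y_l$ and $w_p=\|y-\xi_p\|^2$. The reduced system is therefore (10), together with the internal equations of the auxiliary neurons. By (A2), each of those equations has an exponentially stable equilibrium. So the reduced system has a stable limit cycle.

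Choose $C_1$, then $C_2$, then $C_3$ so large that, on the lift of this cycle,

$$\operatorname{sign}g_{lp}(w_l)=\operatorname{sign}(c_l-c_p),\qquad C_2+f_r(w_r)>0,\qquad w_+>0>w_- .\tag{11}$$

Fenichel's theorem gives a stable limit cycle for all large $M$, on which (11) still holds.

*Step 3: the currents are diffusive.* The first row of the table is a junction of constant conductance $\varepsilon$. Every other current depends only on the potential at one end of its junction. For large $M$, near each point of the cycle, such a current either vanishes identically, or its ends have different potentials and it runs from the higher to the lower.

For the second, fifth, sixth and last rows, this follows from (11) and the order of the levels. For the seventh and eighth rows it follows from the supports of $\chi_\pm$. For the third and fourth rows, the current vanishes locally if $w_p>\delta^2$. If $w_p\le\delta^2$, then $\|y-\xi_p\|\le2\delta$, so $y_{i_p}>c_p+\varepsilon w_p>y_{j_p}$ by Lemma 2.

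Fix such an $M$. For each junction, the quotient of current by potential difference extends to a smooth nonnegative function near the projection of the cycle to the plane of its two potentials. Multiply it by a cutoff function equal to one near that projection, using the same cutoff for all copies of a cell. This gives conductances of the form (2) and does not change the vector field near the cycle. Conductances of parallel junctions are added.

*Step 4: removing the ground.* Replace the ground by $N$ neurons. Join each neuron that had a ground junction to all of them, with its conductance divided by $N$. Restore the ionic current $a$ in every neuron, and add the constant conductance $\lambda/N$ between every pair of neurons. Finally, add the conductance $\Lambda/N$ between any two ground neurons, and $\Lambda/M^2$ between any two copies of the same cell.

Consider the invariant subspace on which the copies of each cell agree and all ground neurons have a common state $x_0$. The terms with $\Lambda$ vanish there. Every other neuron receives the additional current $\lambda(y_0-y)+O(1/N)$, and each ground neuron receives a current $O(1/N)$.

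As $N\to\infty$, the vector field on this subspace converges locally in $\mathcal C^1$ to a cascade. In the cascade, an isolated neuron $x_0$ drives a system that equals the circuit of Step 3 when $y_0=0$. The rest state is exponentially stable, so the cascade has a stable limit cycle. This cycle persists for large $N$.

It remains to check stability transverse to the subspace. By permutation symmetry, the variational equation splits into the tangential part and the zero-sum variations within each group. The latter satisfy

$$\delta\dot y=\big(\partial_ya-\Lambda-d(t)\big)\delta y+\partial_za\,\delta z,\qquad\delta\dot z=\partial_yq\,\delta y+\partial_zq\,\delta z .$$

The cycle and the bounded function $d$ do not depend on $\Lambda$. By (A2), $\delta y^2+\delta z^\top P\delta z$ decays exponentially for large $\Lambda$. This is the strong coupling mechanism used in [1].

The full network thus has a stable limit cycle. Its potentials lie in $J$, so its periodic internal states lie in $\mathcal Z$. It is not synchronous, because some potential exceeds $R_+$ while the ground neurons stay near zero. Every conductance is at least $\lambda/N$ and there are more than $N$ neurons, so $\lambda_2(\Gamma(y))\ge\lambda$. ∎

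## 4. Illustrative examples

A single voltage step gives a lower bound for the shortage.

**Proposition 4.1.** *Let $p\in J\setminus\{0\}$ and $\tau>0$, and let $\dot z=q(z,p)$ with $z(0)=0$. Then*

$$\kappa^*\ge\frac1{p\tau}\int_0^\tau a(p,z(t))\,dt .$$

*In particular, $\kappa^*\ge a(p,0)/p$.*

**Proof.** Let $y=p$ on $[0,\tau]$ and $y=0$ on the rest of a long period. By (5), the periodic response starts arbitrarily close to $0$. This loop satisfies (6) for any given $\kappa$ below the right-hand side, so Proposition 2.1 applies. The last claim follows by letting $\tau\to0$. ∎

For a class of models with one recovery variable, this bound is exact.

**Proposition 4.2.** *Let $m=1$, $a=a_0(y)-g(y)z$ and $q=r(y)(z_\infty(y)-z)$, with $g,r>0$ on $J$. If $\psi=rz_\infty/g$ is strictly increasing on $J$, then*

$$\kappa^*=\sup_{y\in J\setminus\{0\}}\frac{a_0(y)}y .\tag{12}$$

**Proof.** Call the supremum $\kappa_0$. Proposition 4.1 gives $\kappa^*\ge\kappa_0$. For $\kappa>\kappa_0$, the function $V=\int_0^y\psi+z^2/2$ satisfies

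$$\dot V=\psi(y)\big(u+a_0(y)\big)-rz^2\le\psi(y)(u+\kappa y)-\big[(\kappa-\kappa_0)y\psi(y)+rz^2\big].$$

The bracket is positive away from the origin. Since $\mathcal X$ is compact, for each $\rho$ a large multiple of $V$ satisfies (4). ∎

For these models, with a stable rest state, a network can oscillate stably exactly when the current-voltage curve with recovery frozen at rest pushes some potential further from rest. Below we use the equations and parameter names of [1], with unit capacitance.

#### FitzHugh-Nagumo model

Let $v$ be the rest potential. After shifting the origin, $\dot z=\phi(y-bz)$ and $a=a_0(y)-z$, where

$$\frac{a_0(y)}y=1-\frac{v^2}4-\frac13\Big(y+\frac{3v}2\Big)^2 .$$

For every large $J$, Proposition 4.2 gives

$$\kappa^*=1-v^2/4 .$$

So, when the rest state is exponentially stable, some network has a stable limit cycle if and only if $|v|<2$. If $|v|>2$, every network returns to rest from every initial state, since the sets $\mathcal X$ exhaust the plane.

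**Remark 4.1.** Theorem 1 fails if the conductances are constant, or depend only on $y_i-y_j$. In that case $u$ is the gradient of a function of $y$. Following Brayton and Moser [20], multiply the potential equations by $\dot y$ and integrate over a periodic solution. This gives $\int\|\dot y\|^2=\phi^{-1}\int\|\dot z\|^2$. On the other hand, $\dot y=\ddot z/\phi+b\dot z$ gives $\int\|\dot y\|^2\ge b^2\int\|\dot z\|^2$. So for $\phi b^2>1$ no such network has a nonconstant periodic solution.

If also $b<1$, the isolated neuron has a unique equilibrium. It is exponentially stable, and globally attracting by the Poincaré-Bendixson theorem. For $|v|<2$, voltage-gated junctions nevertheless make this dead cell oscillate.

#### Morris-Lecar model

Let $v$ be the rest potential. Assume

$$E_K<v\le E_3,\qquad E_3-E_K\ge2E_4>0,$$

and assume that the total membrane current, including $I$, is inward at $E_K$. We may then take the range of potentials in (A1) to lie strictly above $E_K$. The model has the form of Proposition 4.2, with $g=g_K(x_1-E_K)$.

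Put $s=(x_1-E_3)/(2E_4)$, and let $s_v,s_K$ be its values at $v,E_K$. Then $s_K\le-1$ and $s_K<s_v\le0$. Up to a positive factor,

$$\psi=\frac{\cosh s\,(\tanh2s-\tanh2s_v)}{s-s_K}.$$

For $s<s_v$, the function $-\psi$ is a product of three positive decreasing factors. For $s>s_v$,

$$(\log\psi)'=\tanh s-2\tanh2s+2\coth2(s-s_v)-\frac1{s-s_K}.$$

If $s\le0$, the first two terms have a nonnegative sum and the last two have a positive sum. If $s>0$, put $t=\tanh s<s$. Then

$$(\log\psi)'>t+\frac{2(1-t)^2}{1+t^2}-\frac1{1+t}\ge1-t+t^2-\frac1{1+t}=\frac{t^3}{1+t}>0 .$$

So $\psi$ is strictly increasing and (12) holds. Here the exact answer comes from a nonlinear $\psi$.

#### Hodgkin-Huxley model

Take $g_{Na}=120$, $g_K=36$, $g_L=0.3$, $E_{Na}=115$, $E_K=-12$ and $E_L=10.6$. Choose $I$ so that the rest potential is $0$, which gives $|I|<1$. This rest state is known to be linearly stable, see [19].

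Clamp the potential at $p=50$ for $\tau=1$. The rates at this potential satisfy

$$\alpha_2>2.72,\qquad0.24<\beta_2<0.25,\qquad\beta_3<0.89,\qquad\alpha_4<0.41 .$$

At rest the gates satisfy $x_3>0.59$ and $x_4<0.32$. Their linear equations then give $x_2>0.7$ on $[\tfrac12,1]$, and $x_3>0.24$, $x_4<0.55$ on $[0,1]$. The net inward charge therefore exceeds

$$\tfrac12\cdot120\cdot0.7^3\cdot0.24\cdot65-36\cdot0.55^4\cdot62-0.3\cdot39.4-1>100 .$$

By Proposition 4.1, $\kappa^*>2$ mS/cm².

#### Hindmarsh-Rose model

Take $a=c=1$, $b=3$, $d=5$, $r=0.005$, $s=4$, $w=(1+\sqrt5)/2$ and $I=0$. The rest state is $(-w,\,1-5w^2,\,0)$. Its characteristic polynomial is $\sigma^3+p_2\sigma^2+p_1\sigma+p_0$ with $p_2>18$, $p_1>1$ and $0<p_0<0.03$, so it is exponentially stable.

Clamp $x_1$ at $0$. The membrane current is at least $1-5w^2e^{-t}-4wrt$, whose integral over $[0,30]$ exceeds $2$. Hence $\kappa^*>0$.

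## 5. Discussion

For identical neurons with a compact invariant region, convergent internal dynamics and an exponentially stable rest state, we have answered Smale's question within the class of voltage-gated gap junctions. The answer has three consequences.

1. A dissipation inequality for one neuron decides whether any finite network of such neurons has a stable limit cycle. No other method can exclude stable limit cycles in all these networks for a larger set of neurons.
2. Both alternatives have single-cell certificates. One is a family of storage functions, and the other is a periodic voltage-clamp protocol.
3. Convergent internal dynamics do not prevent diffusion driven oscillations through voltage-gated junctions. Any threshold on $\lambda_2$ that guarantees synchronization in all networks (2) must be at least $\kappa^*$.

The results have limits. The limit cycle is locally attracting, whereas the one in Smale's example attracts almost every solution. We give no bound on the number of neurons. The junction laws are steep, differ from one junction to another, and are not meant as models of particular channels. When $\kappa^*=0$ there is no stable limit cycle, but we do not claim that all solutions return to rest.

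For constant conductances, Proposition 2.2 and the necessity of $\kappa^*>0$ remain valid, while Remark 4.1 shows that there are further obstructions. An exact criterion for that case is not obtained here.
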